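# A SHORT PROOF OF THE PARETO SUBDIFFERENTIAL SUM AND COMPOSITION RULES FOR CONVEX SET-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laghdir and Echchaabaoui obtained exact formulas for the weak and proper Pareto subdifferentials of sums and compositions of cone-convex set-valued mappings, for an ordering cone with nonempty interior. They assume regular subdifferentiability of one summand (or of the nondecreasing outer mapping), together with either connectedness or an Attouch–Brézis condition for epi-closed data in Banach spaces. We prove both formulas, under the same hypotheses, from the Hahn–Banach and Baire theorems alone. A single algebraic separation produces all the multipliers, and their continuity is checked afterwards. No scalarization theorem, scalar sum rule or normal cone formula is used.

**Keywords.** Attouch–Brézis condition; Automatic continuity; Pareto subdifferential; Regular subdifferentiability; Set-valued convex mappings.

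## 1. INTRODUCTION

The starting point of this paper is the work of Laghdir and Echchaabaoui [1]. Its main result, [1, Theorem 4.4], is the formula

$$\partial^\sigma(F_1+F_2)(\bar x,\bar y_1+\bar y_2)=\partial^\sigma F_1(\bar x,\bar y_1)+\partial^sF_2(\bar x,\bar y_2) \tag{1.1}$$

for cone-convex mappings $F_1,F_2:X\rightrightarrows Y$. Here $\sigma\in\{w,p\}$ indicates the weak or the proper subdifferential, and $\partial^s$ is the strong one. The mapping $F_2$ is assumed $\sigma$-regular subdifferentiable, and one of the qualification conditions (MR), (AB) recalled in Section 3 is imposed. The single-valued case is due to El Maghri and Laghdir [2]. For set-valued mappings, the inclusion $\partial^w(F_1+F_2)\subseteq\partial^wF_1+\partial^wF_2$ had been obtained by Lin [3] under connectedness and by Taa [4] under a condition of Attouch–Brézis type.

The argument of [1] has several layers. A scalarization theorem reduces (1.1) to real set-valued mappings. The real case is lifted to $X\times\mathbb R\times\mathbb R$ and deduced from a quoted normal cone intersection formula. Connectedness is turned into an interior point condition by one more separation. One can shorten this by passing to the functions $x\mapsto\inf\langle y^*,F_i(x)\rangle$ and quoting the theorems of Moreau–Rockafellar and Attouch–Brézis [5], but the difficulty then sits in those theorems. The shortest route to them that we know proves that a convex perturbation function is continuous at the origin and then takes a subgradient; see [6, Theorem 2.24 and Remark 2.34]. That route still needs two successive separations, one for the scalarization and one for the subgradient.

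Our aim is a direct proof of (1.1), obtained by separating first and proving continuity last. One separation in a vector space, without regard to the topology of $X$, gives the scalarizing functional and the scalar subgradient together. The same step covers both values of $\sigma$ and both qualification conditions. It then remains to show that a *linear* functional is continuous, and for this an upper bound on any nonempty open set is enough. Connectedness gives such a bound immediately, and in the Attouch–Brézis case it takes a few lines from Baire's theorem. The composition rule [1, Theorem 4.5] follows from the same multipliers.

The formulas are those of [1] and the tools are classical; the contribution is the shorter proof. Separation by means of algebraic cores is used for convex calculus without topology by Cuong, Mordukhovich and Nam [7]. Proving the continuity of a functional after constructing it is familiar from the theory of positive functionals on ordered Banach spaces. The iteration in Lemma 3.1 is that of Banach's open mapping theorem, in the convex series form of Jameson [8]. That lemma also follows from the Robinson–Ursescu theorem [9, 10], which we do not use. Regular subdifferentiability goes back to Raffin [11], and we apply it as in [1, 2]. The reduction of a composition to a sum on a product space is taken from [1]; see also [12].

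Section 2 fixes the notation and describes the two Pareto subdifferentials in a common way. Section 3 constructs the multipliers. Section 4 derives the sum rule in Subsection 4.1 and the composition rule in Subsection 4.2.

## 2. PRELIMINARIES

Let $X$, $Y$ and $Z$ be real locally convex spaces, with $Y$ separated. The space $Y$ is ordered by a pointed closed convex cone $Y_+\ne Y$ with nonempty interior, and $Z$ by a convex cone $Z_+$ containing $0$. We write $L(X,Y)$ for the space of continuous linear operators, and $Y_+^*$ for the set of $y^*\in Y^*$ that are nonnegative on $Y_+$. Throughout, $\sigma\in\{w,p\}$ and

$$Q^w:=\operatorname{int}Y_+,\qquad Q^p:=Y_+\setminus\{0\},\qquad Y_+^{*\sigma}:=\{y^*\in Y^*: y^*>0\text{ on }Q^\sigma\}.$$

Thus $Y_+^{*w}=Y_+^*\setminus\{0\}$, and $Y_+^{*p}$ is the strict polar cone. We fix a point $e\in\operatorname{int}Y_+$; it belongs to both $Q^w$ and $Q^p$.

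For $F:X\rightrightarrows Y$, the domain and the graph are denoted by $\operatorname{dom}F$ and $\operatorname{gr}F$, and

$$\operatorname{epi}F:=\{(x,y):y\in F(x)+Y_+\},$$

$$\operatorname{epi}(y^*\circ F):=\{(x,r)\in X\times\mathbb R: r\ge\langle y^*,y\rangle\text{ for some }y\in F(x)\}.$$

**Definition 2.1.** [1] The mapping $F$ is called

(a) *$Y_+$-convex* if $\operatorname{epi}F$ is convex, in which case $\operatorname{epi}(y^*\circ F)$ is convex for all $y^*\in Y_+^*$;

(b) *star $Y_+$-epi-closed* if $\operatorname{epi}(y^*\circ F)$ is closed for all $y^*\in Y_+^*$;

(c) *connected at $x_0$* if some $h:X\to Y$, continuous at $x_0$, satisfies $h(x)\in F(x)$ for all $x$ near $x_0$.

Given $(\bar x,\bar y)\in\operatorname{gr}F$ and $T\in L(X,Y)$, put

$$\Delta_TF:=\{y-\bar y-T(x-\bar x):(x,y)\in\operatorname{gr}F\}.$$

The base point $(\bar x,\bar y)$ will always be clear from the context. In this notation the subdifferentials of [1] read as follows.

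**Definition 2.2.** Let $(\bar x,\bar y)\in\operatorname{gr}F$ and $T\in L(X,Y)$.

(a) $T\in\partial^sF(\bar x,\bar y)$ if $\Delta_TF\subseteq Y_+$.

(b) $T\in\partial^wF(\bar x,\bar y)$ if $\Delta_TF\cap-\operatorname{int}Y_+=\emptyset$.

(c) $T\in\partial^pF(\bar x,\bar y)$ if there is a convex cone $\hat Y_+\ne Y$ with $Y_+\setminus\{0\}\subseteq\operatorname{int}\hat Y_+$ and $\Delta_TF\cap-\hat Y_+\subseteq\hat Y_+$.

(d) $F$ is *$\sigma$-regular subdifferentiable* at $(\bar x,\bar y)$ if, for every $y^*\in Y_+^{*\sigma}$, each $x^*\in X^*$ satisfying

$$\langle x^*,x-\bar x\rangle\le\langle y^*,y-\bar y\rangle,\quad\forall(x,y)\in\operatorname{gr}F,$$

has the form $y^*\circ B$ with $B\in\partial^sF(\bar x,\bar y)$.

Item (d) is the equality $\partial(y^*\circ F)(\bar x,\langle y^*,\bar y\rangle)=y^*\circ\partial^sF(\bar x,\bar y)$ of [1], whose other inclusion always holds.

To treat (b) and (c) together, we call $D\subseteq Y$ a *$\sigma$-cone* if it is open, stable under addition and multiplication by positive scalars, and satisfies $Q^\sigma\subseteq D$ and $0\notin D$.

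**Lemma 2.1.** *Let $(\bar x,\bar y)\in\operatorname{gr}F$ and $T\in L(X,Y)$.*

(i) *If $D$ is a $\sigma$-cone and a set $S\subseteq Y$ misses $-D$, then so does $S+Y_+$.*

(ii) *$T\in\partial^\sigma F(\bar x,\bar y)$ if and only if $\Delta_TF$ misses $-D$ for some $\sigma$-cone $D$.*

(iii) *If some $y^*\in Y_+^{*\sigma}$ is nonnegative on $\Delta_TF$, then $T\in\partial^\sigma F(\bar x,\bar y)$.*

*Proof.* (i) For $d\in D$, $y\in Y_+$ and small $t>0$, we have $d+y=(d-te)+(y+te)\in D$. Hence $D+Y_+\subseteq D$, which gives the claim.

(ii) For $\sigma=w$, note that $\operatorname{int}Y_+$ is the smallest $w$-cone. Let $\sigma=p$. Given $D$, take $\hat Y_+=D\cup\{0\}$. Given $\hat Y_+$, take the $p$-cone $D=\operatorname{int}\hat Y_+$. A point $y\in\Delta_TF\cap-D$ would lie in $\hat Y_+$, and then $0=y-y\in\hat Y_++D\subseteq D$, which is false.

(iii) Apply (ii) to the $\sigma$-cone $\{y:\langle y^*,y\rangle>0\}$. □

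We use Baire's theorem, the Hahn–Banach extension theorem for normed spaces, and the following basic form of the Hahn–Banach separation theorem.

**Theorem 2.1.** (See, e.g., [7, Theorem 2.4].) *Let $C$ be a convex subset of a real vector space $E$, with $0\notin C$. Let $c\in C$ be a core point, that is, for each $v\in E$ one has $c+tv\in C$ for all small $t>0$. Then some linear functional on $E$ is nonnegative on $C$ and positive at $c$.*

Recall also that a linear functional bounded on one side on a nonempty open set is continuous. If it is nonzero and nonnegative on that set, then it is positive there.

## 3. CONTINUOUS MULTIPLIERS VIA A SINGLE SEPARATION

Completeness is used only through the next lemma and the extension step that follows its application.

**Lemma 3.1.** *Let $E$ and $X$ be Banach spaces, $P\in L(E,X)$, and let $K\subseteq E$ be closed and convex with $0\in K$. Suppose that $V:=\mathbb R_+P(K)$ is a closed vector subspace of $X$. If $\ell:V\to\mathbb R$ is linear and $\ell\circ P$ is bounded above on bounded subsets of $K$, then $\ell$ is continuous.*

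*Proof.* Put $K_n:=\{k\in K:\|k\|\le n\}$. Since $V=\bigcup_{n\ge1}nP(K_n)$, Baire's theorem gives an $n$ such that the closure of $P(K_n)$ contains an open ball $W$ of $V$.

Let $w\in W$. The set $2w-W$ is a neighborhood of $w$ in $V$, so it meets $P(K_n)$. Thus $w=\frac12Pk_1+\frac12w_1$ with $k_1\in K_n$ and $w_1\in W$. Repeating this with $w_1$, and so on, we get

$$w=P\Big(\sum_{j=1}^m2^{-j}k_j\Big)+2^{-m}w_m,\qquad k_j\in K_n,\quad w_m\in W.$$

The series converges in $E$, and its sum lies in $K_n$ because $K_n$ is closed, convex and contains $0$. As $W$ is bounded, we obtain $w\in P(K_n)$. So $\ell$ is bounded above on $W$, and hence continuous. □

For two $Y_+$-convex mappings $F_1,F_2:X\rightrightarrows Y$, the qualification conditions of [1] are

$$(\mathrm{MR})\quad F_1\text{ or }F_2\text{ is connected at some }x_0\in\operatorname{dom}F_1\cap\operatorname{dom}F_2,$$

$$(\mathrm{AB})\quad\begin{cases}X\text{ is a Banach space, }F_1\text{ and }F_2\text{ are star }Y_+\text{-epi-closed},\\ \mathbb R_+[\operatorname{dom}F_1-\operatorname{dom}F_2]\text{ is a closed vector subspace of }X.\end{cases}$$

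**Theorem 3.1.** *Let $F_1,F_2$ be $Y_+$-convex and satisfy* (MR) *or* (AB). *Let $(\bar x,\bar y_i)\in\operatorname{gr}F_i$ for $i=1,2$, and $T\in\partial^\sigma(F_1+F_2)(\bar x,\bar y_1+\bar y_2)$. Then there are $y^*\in Y_+^{*\sigma}$ and $x^*\in X^*$ such that*

$$\langle y^*\circ T-x^*,x-\bar x\rangle\le\langle y^*,y-\bar y_1\rangle,\quad\forall(x,y)\in\operatorname{gr}F_1, \tag{3.1}$$

$$\langle x^*,x-\bar x\rangle\le\langle y^*,y-\bar y_2\rangle,\quad\forall(x,y)\in\operatorname{gr}F_2. \tag{3.2}$$

*Proof.* Replacing $F_1$ by $F_1(\bar x+\cdot)-\bar y_1-T$ and $F_2$ by $F_2(\bar x+\cdot)-\bar y_2$ preserves the hypotheses. So we may assume that $\bar x=0$, $\bar y_1=\bar y_2=0$ and $T=0$. By Lemma 2.1, there is a $\sigma$-cone $D$ such that

$$(F_1(x)+F_2(x)+Y_+)\cap-D=\emptyset,\quad\forall x\in X. \tag{3.3}$$

Put $V:=\mathbb R_+[\operatorname{dom}F_1-\operatorname{dom}F_2]$. Under (MR), the difference of the domains is a neighborhood of $0$, so $V=X$. In both cases $V$ is a vector subspace, and it contains the two domains because each of them contains $0$.

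*Separation.* Consider the convex subsets of $V\times Y$

$$M:=\{(x_2-x_1,\,y_1+y_2):(x_i,y_i)\in\operatorname{epi}F_i\},\qquad C:=\mathbb R_+M+(\{0\}\times D).$$

By (3.3) and $0\notin D$, the origin is not in $C$. The point $(0,e)$ is a core point of $C$. Indeed, given $(u,y)\in V\times Y$, there is $y'$ with $(u,y')\in\mathbb R_+M$, and for small $t>0$

$$(0,e)+t(u,y)=t(u,y')+(0,\,e+t(y-y'))\in C.$$

Theorem 2.1 gives linear functionals $\ell$ on $V$ and $y^*$ on $Y$ such that $\langle y^*,e\rangle>0$ and $\ell(u)\le\langle y^*,y\rangle$ for all $(u,y)\in C$. In particular $y^*\ge0$ on the open set $D$. So $y^*$ is continuous and positive on $D$, whence $y^*\in Y_+^{*\sigma}$.

Since $M+(0,te)\subseteq C$ for all $t>0$, the inequality $\ell(u)\le\langle y^*,y\rangle$ also holds on $M$. Taking one of the pairs $(x_i,y_i)$ equal to $(0,0)$, we find

$$-\ell(x)\le\langle y^*,y\rangle\ \text{ on }\operatorname{gr}F_1,\qquad \ell(x)\le\langle y^*,y\rangle\ \text{ on }\operatorname{gr}F_2. \tag{3.4}$$

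These are (3.1) and (3.2), once $\ell$ is known to be the restriction of some $x^*\in X^*$.

*Continuity.* Under (MR), let $h$ be as in Definition 2.1(c). By (3.4), $-\ell$ or $\ell$ is majorized near $x_0$ by $y^*\circ h$, which is bounded near $x_0$. Hence $\ell\in X^*$.

Under (AB), apply Lemma 3.1 with $E=(X\times\mathbb R)^2$ and

$$K:=\operatorname{epi}(y^*\circ F_1)\times\operatorname{epi}(y^*\circ F_2),\qquad P\big((x_1,r_1),(x_2,r_2)\big):=x_2-x_1.$$

The set $K$ is closed, convex and contains $0$, and $\mathbb R_+P(K)=V$. By (3.4), $\ell\circ P\le r_1+r_2$ on $K$. So $\ell$ is continuous on $V$, and it extends to some $x^*\in X^*$. □

**Remark 3.1.** The closedness of $\operatorname{epi}(y^*\circ F_i)$ is used only for $y^*\in Y_+^{*\sigma}$. The definition of star epi-closedness also includes $y^*=0$, which forces $\operatorname{dom}F_i$ to be closed. That restriction can be dropped here and in Section 4.

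## 4. σ-SUBDIFFERENTIAL CALCULUS RULES

### 4.1. Addition.

The following statement is [1, Theorem 4.4].

**Theorem 4.1.** *Let $F_1,F_2:X\rightrightarrows Y$, $(\bar x,\bar y_i)\in\operatorname{gr}F_i$ for $i=1,2$, and $\sigma\in\{w,p\}$. Then*

$$\partial^\sigma(F_1+F_2)(\bar x,\bar y_1+\bar y_2)\supseteq\partial^\sigma F_1(\bar x,\bar y_1)+\partial^sF_2(\bar x,\bar y_2).$$

*Equality holds if $F_1,F_2$ are $Y_+$-convex and satisfy* (MR) *or* (AB), *and $F_2$ is $\sigma$-regular subdifferentiable at $(\bar x,\bar y_2)$.*

*Proof.* If $A\in\partial^\sigma F_1(\bar x,\bar y_1)$ and $B\in\partial^sF_2(\bar x,\bar y_2)$, then $\Delta_{A+B}(F_1+F_2)\subseteq\Delta_AF_1+Y_+$. The inclusion follows from Lemma 2.1(i) and (ii).

Conversely, let $T\in\partial^\sigma(F_1+F_2)(\bar x,\bar y_1+\bar y_2)$, and take $y^*$ and $x^*$ from Theorem 3.1. By (3.2) and regularity, $x^*=y^*\circ B$ with $B\in\partial^sF_2(\bar x,\bar y_2)$. Then (3.1) says that $y^*\ge0$ on $\Delta_{T-B}F_1$. By Lemma 2.1(iii), $T-B\in\partial^\sigma F_1(\bar x,\bar y_1)$. □

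**Remark 4.1.** The regularity assumption cannot be weakened: it holds as soon as (1.1) is valid, with $\bar y_1=0$, for the constant mappings $F_1\equiv\ker y^*$, $y^*\in Y_+^{*\sigma}$. These mappings are $Y_+$-convex and connected everywhere.

To see this, let $x^*$ satisfy (3.2) and put $T:=\langle x^*,\cdot\rangle e/\langle y^*,e\rangle$. By Lemma 2.1(iii), $T\in\partial^\sigma(F_1+F_2)(\bar x,\bar y_2)$. So $T=A+B$ with $A\in\partial^\sigma F_1(\bar x,0)$ and $B\in\partial^sF_2(\bar x,\bar y_2)$. The subspace $\Delta_AF_1=\ker y^*+A(X)$ misses $-e$, so it equals $\ker y^*$. Hence $y^*\circ A=0$ and $x^*=y^*\circ B$.

### 4.2. Composition.

Let $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $H:Z\rightrightarrows Y$, and put $(H\circ G)(x):=\bigcup_{z\in G(x)}H(z)$. The epigraph and the convexity of $G$ refer to $Z_+$. The mapping $H$ is *$(Z_+,Y_+)$-nondecreasing* if $H(z')\subseteq H(z)+Y_+$ whenever $z'-z\in Z_+$. With $N:=G(\operatorname{dom}F\cap\operatorname{dom}G)-\operatorname{dom}H$, the qualification conditions become

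$$(\mathrm{MR})'\quad H\text{ is connected at some }b\in G(a),\text{ where }a\in\operatorname{dom}F\cap\operatorname{dom}G,$$

$$(\mathrm{AB})'\quad\begin{cases}X,Z\text{ are Banach spaces, }F\text{ and }H\text{ are star }Y_+\text{-epi-closed},\\ \operatorname{epi}G\text{ is closed, and }\mathbb R_+N\text{ is a closed vector subspace of }Z.\end{cases}$$

The next statement is [1, Theorem 4.5], where the space $Z$ in the last line is misprinted as $X$.

**Theorem 4.2.** *Let $\bar y_1\in F(\bar x)$, $\bar z\in G(\bar x)$, $\bar y_2\in H(\bar z)$ and $\sigma\in\{w,p\}$. Then*

$$\partial^\sigma(F+H\circ G)(\bar x,\bar y_1+\bar y_2)\supseteq\bigcup_{A\in\partial^sH(\bar z,\bar y_2)}\partial^\sigma(F+A\circ G)(\bar x,\bar y_1+A\bar z).$$

*Equality holds if $F$ and $H$ are $Y_+$-convex, $G$ is $Z_+$-convex, $H$ is $(Z_+,Y_+)$-nondecreasing and $\sigma$-regular subdifferentiable at $(\bar z,\bar y_2)$, and* (MR)′ *or* (AB)′ *is satisfied.*

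*Proof.* For $A\in\partial^sH(\bar z,\bar y_2)$ we have $\Delta_T(F+H\circ G)\subseteq\Delta_T(F+A\circ G)+Y_+$. The inclusion follows from Lemma 2.1(i) and (ii).

For the converse, define $\Phi_1,\Phi_2:X\times Z\rightrightarrows Y$ by

$$\Phi_1(x,z):=\begin{cases}F(x),&\text{if }(x,z)\in\operatorname{epi}G,\\ \emptyset,&\text{otherwise,}\end{cases}\qquad\Phi_2(x,z):=H(z).$$

Then

$$\operatorname{epi}\Phi_1=\{(x,z,y):(x,z)\in\operatorname{epi}G,\ (x,y)\in\operatorname{epi}F\},\qquad\operatorname{epi}\Phi_2=X\times\operatorname{epi}H,$$

and the same formulas hold after composing $\Phi_1,\Phi_2,F,H$ with $y^*$. So the $\Phi_i$ are $Y_+$-convex, and they are star $Y_+$-epi-closed under (AB)′.

Monotonicity gives $\operatorname{dom}H-Z_+=\operatorname{dom}H$, and therefore $\operatorname{dom}\Phi_1-\operatorname{dom}\Phi_2=X\times N$. As $0\in N$, this set generates the cone $X\times\mathbb R_+N$. Thus (AB)′ implies (AB) for $\Phi_1,\Phi_2$. Under (MR)′, $\Phi_2$ is connected at $(a,b)\in\operatorname{dom}\Phi_1\cap\operatorname{dom}\Phi_2$, so (MR) holds.

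Let $T\in\partial^\sigma(F+H\circ G)(\bar x,\bar y_1+\bar y_2)$ and $\tilde T(x,z):=Tx$. For $(x,z)\in\operatorname{epi}G$, monotonicity gives $H(z)\subseteq(H\circ G)(x)+Y_+$. Hence

$$\Delta_{\tilde T}(\Phi_1+\Phi_2)\subseteq\Delta_T(F+H\circ G)+Y_+,$$

and $\tilde T\in\partial^\sigma(\Phi_1+\Phi_2)((\bar x,\bar z),\bar y_1+\bar y_2)$ by Lemma 2.1. Theorem 3.1 provides $y^*\in Y_+^{*\sigma}$ and $(x^*,z^*)\in X^*\times Z^*$.

Since $\Phi_2$ does not depend on $x$, inequality (3.2) forces $x^*=0$ and reads $\langle z^*,z-\bar z\rangle\le\langle y^*,y-\bar y_2\rangle$ on $\operatorname{gr}H$. By regularity, $z^*=y^*\circ A$ with $A\in\partial^sH(\bar z,\bar y_2)$. Now (3.1) yields

$$\langle y^*,\,y+Az-\bar y_1-A\bar z-T(x-\bar x)\rangle\ge0,\quad\forall x\in X,\ y\in F(x),\ z\in G(x).$$

By Lemma 2.1(iii), $T\in\partial^\sigma(F+A\circ G)(\bar x,\bar y_1+A\bar z)$. □

## REFERENCES

[1] M. Laghdir, M. Echchaabaoui, Pareto subdifferential calculus for convex set-valued mappings and applications to set optimization, J. Appl. Numer. Optim. 4 (2022), 315-339.

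[2] M. El Maghri, M. Laghdir, Pareto subdifferential calculus for convex vector mappings and applications to vector optimization, SIAM J. Optim. 19 (2009), 1970-1994.

[3] L.J. Lin, Optimization of set-valued functions, J. Math. Anal. Appl. 186 (1994), 30-51.

[4] A. Taa, On subdifferential calculus for set-valued mappings and optimality conditions, Nonlinear Anal. 74 (2011), 7312-7324.

[5] H. Attouch, H. Brézis, Duality for the sum of convex functions in general Banach spaces, in: Aspects of Mathematics and its Applications, North-Holland, Amsterdam, 1986, pp. 125-133.

[6] F.J. Aragón Artacho, J.M. Borwein, V. Martín-Márquez, L. Yao, Applications of convex analysis within mathematics, arXiv:1302.1978, 2013.

[7] D.V. Cuong, B.S. Mordukhovich, N.M. Nam, Extremal systems of convex sets with applications to convex calculus in vector spaces, arXiv:2003.12899, 2020.

[8] G.J.O. Jameson, Convex series, Proc. Cambridge Philos. Soc. 72 (1972), 37-47.

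[9] S.M. Robinson, Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976), 130-143.

[10] C. Ursescu, Multifunctions with convex closed graph, Czechoslovak Math. J. 25 (1975), 438-441.

[11] C. Raffin, Contribution à l'étude des programmes convexes définis dans des espaces vectoriels topologiques, Thèse, University of Paris, 1969.

[12] C. Combari, M. Laghdir, L. Thibault, Sous-différentiels de fonctions convexes composées, Ann. Sci. Math. Québec 18 (1994), 119-148.
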